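\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{boxedminipage}
\usepackage{fullpage}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\overline{b}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Square-Root Law for Learning from Revealed Preference\\ with Ranking Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zadimoghaddam and Roth introduced a model in which a learner proposes bundles to a budget-constrained agent with linear values $v\in[0,1]^n$. The agent rejects a bundle that is more than $\epsilon$ below optimal, and then ranks the goods by value per unit price, up to a small margin. The known sample bounds for this model are at least linear in $n$, which can also be achieved from purchases alone. We determine what the rankings are worth. Suppose prices lie within a factor $M\ge4$ of each other, and let $D=\sqrt{n\ln M/\epsilon}$. For $\epsilon\le1$, $\delta\le1/10$ and $n$ above an absolute constant, the sample complexity of $(\epsilon,\delta)$-learning is
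$\Theta\big((\min\{n,D\}+\ln(1/\delta))/\delta\big)$.
When $D\le n$, the optimal number of rejections against adversarial prices is $\Theta(D)$. The learner that attains these bounds is not computationally efficient, but for $D\le n$ we give a polynomial time learner whose sample complexity is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
Imagine a shop that fills a basket for a regular customer. Prices and the customer's budget change from visit to visit. If the basket is nearly as good as anything she could afford, she takes it. Otherwise she refuses it and says which goods are better buys than which others at today's prices. The shop would like to be refused as seldom as possible. How much does it gain from hearing her explanations?

This model is due to Zadimoghaddam and Roth \cite[Section 5]{ZR12}. They gave an algorithm that learns a linear utility over $n$ goods from about $n^2$ observed purchases, and showed that the explanations reduce the number of examples to about $n$. Balcan et al.\ \cite{BDMUV14} later proved that about $n$ examples are necessary and sufficient with purchases alone. After that result, the richer feedback was no longer known to give any saving.

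It is not obvious what saving to expect. A ranking of all the goods can carry about $n\log n$ bits, so a handful of rankings might suffice. But the next ranking may repeat the last one except for a single comparison, and so the rankings might be useless.

We show that the answer is $\sqrt n$. A good can keep a secret from a ranking only if its value per unit price can move without crossing that of another good. Bounded prices leave limited room for such movements. Small movements take little room, but they matter to the customer only when many goods move together. Balancing the room against the number of goods gives the square root. Most of our work goes into proving that no harder instance exists.

\subsection{Our Results}
As in \cite[Section 5]{ZR12}, values lie in $[0,1]^n$ and the tolerance $\epsilon$ is additive. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/10$, the number $M\ge4$ is a known bound on the ratio of two prices in an example, and $n_0$ is a large absolute constant. We write
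$$D=\sqrt{n\ln M/\epsilon}.$$

\begin{theorem}\label{thm:main}
For $n\ge n_0$, the sample complexity of $(\epsilon,\delta)$-learning with ranking feedback is
$$\Theta\left(\frac{\min\{n,D\}+\ln(1/\delta)}{\delta}\right).$$
If moreover $D\le n$, the minimax expected number of rejections on an adversarial sequence of examples is $\Theta(D)$.
\end{theorem}

All hidden constants are absolute. For fixed $\epsilon$ and $M$, the bound $\tilde O(n/\delta^3)$ of \cite{ZR12} can therefore be improved to $O((\sqrt n+\ln(1/\delta))/\delta)$ and no further. The lower bound applies to all randomized predictors, even if the ranking and the optimal bundle are revealed on every example.

The learner behind the $O(D)$ bound is not efficient, and its predictions need not come from a single value vector. For $D\le n$, Theorem~\ref{thm:efficient} gives a polynomial time learner that outputs a value vector and uses $O(D\log^4(n/(\epsilon\delta))/\delta)$ examples.

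Finally, when purchases are visible, one ranking gives the whole saving in $n$. Suppose the learner is told only that $v_1\ge\dots\ge v_n$ and then watches purchases. Then $O((\sqrt{n/\epsilon}+\ln(1/\delta))/\delta)$ observations suffice, with no bound on price ratios. This is tight for $n\ge n_0$ and $\epsilon\ge1/n$ (Theorem~\ref{thm:order}).

\subsection{Related Work}
Beigman and Vohra \cite{BV06} posed revealed preference as a statistical learning problem. The closest papers to ours are \cite{ZR12} and \cite{BDMUV14}, discussed above. Amin et al.\ \cite{ACDKR15} give a polynomial mistake bound for predicting the exact bundle under adversarial prices. Our problem is also a case of inverse linear optimization. There, Fatemi et al.\ \cite{FMSM26} prove tight generalization bounds that are linear in the dimension, and Sakaue \cite{Sak26} and Gupta et al.\ \cite{GGLMPW26} obtain optimal regret $O(\sqrt n)$ when values and actions lie in Euclidean unit balls. That square root is a different phenomenon: rescaled to the cube, the regret bound is $O(n^{3/2})$. None of these results gives a bound sublinear in $n$ for our problem.

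We borrow several ideas. Giving each coordinate a random precision in order to detect a large sum is the \emph{precision sampling} of Andoni, Krauthgamer and Onak \cite{AKO11}. Feldman and Xiao \cite{FX15} show that, for Boolean classes, short randomized descriptions imply small mistake bounds. Our weight update is in the style of sleeping experts \cite{FSSW97}. For a single finite class, the rule of deleting hypotheses that contradict a demonstration and doubling those that object to the learner's answer appears in Joshi et al.\ \cite{JLBKMS25}. The lower bound uses the rare examples of \cite{EHKV89}, and the conversion from mistakes to samples follows \cite{Lit89}. Our efficient algorithm uses approximate centroids \cite{BV04} of log-concave densities, which also appear in corruption-robust contextual search \cite{PPS22}.

\section{Preliminaries}
The agent has a value vector $v\in[0,1]^n$. An \emph{example} consists of prices $p$, scaled to lie in $[1,M]^n$, and a budget $B\ge0$. We may assume $B\le\sum_ip_i$. A bundle $x\in[0,1]^n$ is \emph{affordable} if $p\cdot x\le B$ and \emph{full} if $p\cdot x=B$. Let $x^*$ be a full bundle of maximum value among the affordable ones. The \emph{regret} of an affordable bundle $x$ is $v\cdot(x^*-x)$. The \emph{greedy bundle} for an order of the goods buys them in that order until the budget is spent.

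Put $\sigma=\epsilon/(nM)$, so that $n\sigma\le\epsilon/4$. For a given example write
$$\lo_i=\frac{v_i-\sigma}{p_i},\qquad \hi_i=\frac{v_i+\sigma}{p_i}.$$
We say that $i$ \emph{beats} $j$, written $i\succ j$, if $\lo_i>\hi_j$.

\begin{definition}[Ranking feedback \cite{ZR12}]
On each example the learner proposes an affordable bundle. The agent \emph{accepts} it if its regret is at most $\epsilon$. Otherwise the agent \emph{rejects} it and reveals the relation $\succ$, which we call the \emph{ranking}.
\end{definition}

\begin{definition}
A \emph{predictor} is a possibly randomized map from examples to affordable bundles. Its \emph{error} under a distribution $\mathcal D$ is the probability that its regret on an example from $\mathcal D$ exceeds $\epsilon$. An algorithm \emph{$(\epsilon,\delta)$-learns} from $m$ examples if, for all $v$ and $\mathcal D$, after $m$ independent examples from $\mathcal D$ it outputs with probability at least $1-\delta$ a predictor of error at most $\delta$.
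\end{definition}

\begin{remark}
The learner can ask for the ranking by proposing the empty bundle. If this is accepted, every affordable bundle is acceptable, and we call the example \emph{trivial}.
\end{remark}

\begin{definition}
A vector $w\in\bR^n$ \emph{supports} a full bundle $x$ if there is $\lambda\in\bR$ such that $w_i\ge\lambda p_i-\sigma$ whenever $x_i>0$, and $w_i\le\lambda p_i+\sigma$ whenever $x_i<1$.
\end{definition}

For every full bundle $x$ and every $\lambda$,
\begin{equation}\label{eq:regret}
v\cdot(x^*-x)=\sum_i(v_i-\lambda p_i)(x_i^*-x_i).
\end{equation}
In particular, a bundle supported by $v$ has regret at most $n\sigma$.

An order of the goods is \emph{compatible} with the ranking if $i$ precedes $j$ whenever $i\succ j$. Such an order exists because $\succ$ is acyclic.

\begin{lemma}\label{lem:ranking}
For every compatible order there is a vector $\bar v$ with $\|\bar v-v\|_\infty\le\sigma$ such that the ratios $\bar v_i/p_i$ are nonincreasing along the order and lie in $[\sigma/M,2]$. The greedy bundle for the order is supported by $v$.
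\end{lemma}
\begin{proof}
Number the goods along the order. For $k\le i$ we have $\hi_k\ge\lo_i$, so $b_i=\min_{k\le i}\hi_k$ lies in $[\lo_i,\hi_i]$. Take $\bar v_i=b_ip_i$. For the last claim take $\lambda=b_k$, where $k$ is the last good bought, or $k=1$ if $B=0$.
\end{proof}

\section{The Price Ladder: A Lower Bound}\label{sec:lower}
We arrange blocks of goods on a ladder of prices. Each block hides one bit in its value, and the rungs are far enough apart that no bit affects the order of the blocks.

\paragraph{Construction:} Set
$$K=\max\Big\{50,\Big\lceil\sqrt{\epsilon n/\ln M}\,\Big\rceil\Big\},\quad
\eta=\frac{10\epsilon}{K},\quad r=1+4\eta,\quad
G=\min\Big\{\Big\lfloor\frac nK\Big\rfloor-1,\Big\lfloor\frac{K\ln M}{40\epsilon}\Big\rfloor\Big\}.$$
Then $\eta\le1/5$, $(G+1)K\le n$ and $r^G\le M$. Also $K\ln M/\epsilon\ge D$ and $n/K\ge\min\{n/50,D/2\}$. Since $D\ge\sqrt n$, for $n\ge n_0$ we have $G\ge20$ and $G=\Omega(\min\{n,D\})$.

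Take disjoint blocks $1,\dots,G$ and a \emph{reference block}, each of $K$ goods. For a hidden vector $\tau\in\{-1,1\}^G$, each good of block $h$ has value $(1+\eta\tau_h)/2$. Reference goods have value $1/2$, and leftover goods have value $0$.

There are $G+1$ examples, numbered $g=0,\dots,G$. In all of them, goods of block $h$ cost $r^h$ and leftover goods cost $r^G$. In example $g$, reference goods cost $r^g$ and the budget is $K\sum_{h=1}^gr^h$. Thus example $0$ has budget zero.

\begin{lemma}\label{lem:ladder}
In example $g\ge1$ the ranking and the optimal bundle depend on $\tau$ only through $\tau_g$, and in example $0$ they do not depend on $\tau$. A bundle that is acceptable in example $g\ge1$ contains at least $K/2$ units of block $g$ if and only if $\tau_g=1$.
\end{lemma}
\begin{proof}
Since $\eta\le1/5$, we have $r(1-\eta)\ge(1+\eta)^2$. In decreasing order of value per unit price, the blocks therefore appear as $1,\dots,G$. The reference block is first if $g=0$. Otherwise it is just after block $g$ if $\tau_g=1$ and just before it if $\tau_g=-1$. Consecutive blocks in this list differ by a factor of at least $1+\eta$.

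All positive values are at least $2/5$ and $\sigma\le\eta/40$, so the margin changes them by a relative amount of at most $\eta/16$. As $(1+\eta)(1-\eta/16)>1+\eta/16$, every good of a block beats all goods of later blocks. It also beats the leftover goods. No other pair is related. The optimal bundle consists of blocks $1,\dots,g-1$ and the better of block $g$ and the reference block. This proves the first claim.

Let $\lambda=r^{-g}/2$. For an affordable bundle $x$, the regret is at least the right side of \eqref{eq:regret}, all of whose terms are nonnegative. Block $g$ contributes $(\eta/2)\sum_i|x_i^*-x_i|$, summed over that block. If $x$ is acceptable, this sum is at most $2\epsilon/\eta=K/5<K/2$.
\end{proof}

The learner has one more source of information. A proposal with regret close to $\epsilon$ can make the agent's verdict depend on the other hidden bits. A counting argument allows for this.

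\begin{theorem}\label{thm:lower}
Let $n\ge n_0$. Every $(\epsilon,\delta)$-learner needs $\Omega((\min\{n,D\}+\ln(1/\delta))/\delta)$ examples. Every online learner suffers $\Omega(\min\{n,D\})$ expected rejections for some value vector and sequence of examples. Both statements hold even if the ranking and the optimal bundle are revealed after every proposal.
\end{theorem}
\begin{proof}
Draw $\tau$ uniformly. Given a predictor, set $\hat\tau_g=1$ if on example $g$ it buys at least $K/2$ units of block $g$ with probability at least $1/2$, and set $\hat\tau_g=-1$ otherwise. If $\hat\tau_g\ne\tau_g$, Lemma~\ref{lem:ladder} shows that the predictor is rejected on example $g$ with probability at least $1/2$.

Fix the learner's training coins and a sequence of examples of which $N\le G/32$ are nonzero. The feedback on a nonzero example $g$ is determined by two bits, namely $\tau_g$ and the verdict. So at most $4^N$ predictors can result. By Hoeffding's inequality and a union bound,
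\begin{equation}\label{eq:count}
\Pr_\tau\big[\hat\tau\text{ and }\tau\text{ differ in at most }G/4\text{ places}\big]\le4^Ne^{-G/8}\le1/4.
\end{equation}

Let $\mathcal D$ give mass $8\delta/G$ to each nonzero example and the rest to example $0$. If $m\le G/(1024\delta)$, Markov's inequality gives $N\le G/32$ with probability at least $3/4$. By \eqref{eq:count}, with probability at least $1/2$ the error exceeds $\frac G4\cdot\frac{8\delta}G\cdot\frac12=\delta$. Hence $m=\Omega(G/\delta)$.

Next let $\mathcal D$ give mass $3\delta$ to example $1$ and the rest to example $0$. If example $1$ is never drawn, then $\hat\tau_1\ne\tau_1$ with probability $1/2$, in which case the error exceeds $\delta$. So $(1-3\delta)^m\le2\delta$, which gives $m=\Omega(\ln(1/\delta)/\delta)$.

For the online bound, present $\lfloor G/32\rfloor+1$ independent uniform nonzero examples. By \eqref{eq:count}, each proposal is rejected with probability at least $\frac34\cdot\frac14\cdot\frac12$.
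\end{proof}

\section{Random Precision Algorithm: A Matching Upper Bound}\label{sec:upper}
We first record the structure that a single ranking reveals.

\begin{definition}
A \emph{$c$-chain structure} is a partition of the goods into $c$ ordered lists, together with factors $s_i\in[1,2]$. A vector $z\in[0,2]^n$ is \emph{monotone} if it is nonincreasing along each list. The structure \emph{fits} $v$ if some monotone $z$ satisfies $|v_i-s_iz_i|\le\sigma$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:chains}
From one ranking the learner can compute a $c$-chain structure that fits $v$, with $c\le1+\log_2M$.
\end{lemma}
\begin{proof}
Split a compatible order into lists according to $\lfloor\log_2p_i\rfloor$, and put $s_i=p_i/2^{\lfloor\log_2p_i\rfloor}$. With $\bar v$ from Lemma~\ref{lem:ranking}, the vector $z_i=\bar v_i/s_i$ is monotone.
\end{proof}

Fix such a structure and such a $z$. Describing every coordinate of $z$ to within $\epsilon/n$ would take $\Omega(n)$ bits, despite monotonicity. Instead we describe most coordinates coarsely and a random few finely. Let $k_1,\dots,k_n$ be independent nonnegative integers with $\Pr[k_i\ge k]=2^{-k}$, and define the \emph{precisions}
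$$\rho_i=\rho_0\,2^{-k_i},\qquad\rho_0=\epsilon/128.$$
The \emph{sketch} of a monotone vector rounds coordinate $i$ down to a multiple of $\rho_i$. Let $S_\rho$ be the finite set of sketches of all monotone vectors, and let $a^*_\rho$ be the sketch of $z$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:entropy}
$\bE_\rho\ln|S_\rho|=O(\sqrt{cn/\epsilon})$.
\end{lemma}

In a given example, a sketch $a\in S_\rho$ \emph{permits} a full bundle $x$ if $x$ is supported by some $w$ with $|w_i-s_ia_i|\le\sigma+2\rho_i$ for all $i$. Otherwise $a$ \emph{forbids} $x$. The true sketch $a^*_\rho$ permits every bundle that $v$ supports, since we can take $w=v$. It may permit some bad bundles too. However, it is likely to forbid any bad bundle that is chosen independently of $\rho$.

\begin{lemma}\label{lem:detect}
If a full bundle $x$ has regret more than $\epsilon$, then $\Pr_\rho[a^*_\rho\text{ forbids }x]\ge1/2$.
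\end{lemma}
\begin{proof}
The sets $X=\{i:x_i<x^*_i\}$ and $Y=\{j:x_j>x^*_j\}$ are both nonempty, because the two bundles differ and have equal cost. Define
$$F_X(\lambda)=\sum_{i\in X}(v_i-3\sigma-\lambda p_i)_+,\qquad
F_Y(\lambda)=\sum_{j\in Y}(\lambda p_j-v_j-3\sigma)_+.$$
By \eqref{eq:regret}, $F_X(\lambda)+F_Y(\lambda)>\epsilon-3n\sigma\ge\epsilon/4$ for all $\lambda\in\bR$. By continuity there is $\lambda_0$ with $F_X(\lambda_0)=F_Y(\lambda_0)>\epsilon/8$.

For $t\ge0$ we have $\Pr[4\rho_i<t]\ge\min\{1,t/(8\rho_0)\}$, and so $\Pr[4\rho_i\ge t]\le e^{-t/(8\rho_0)}$. By independence, except with probability $e^{-F_X(\lambda_0)/(8\rho_0)}\le e^{-2}$, some $i\in X$ satisfies
$$v_i>\lambda_0p_i+3\sigma+4\rho_i.$$
Likewise, except with probability $e^{-2}$, some $j\in Y$ satisfies $v_j<\lambda_0p_j-3\sigma-4\rho_j$. Both goods exist with probability at least $1-2e^{-2}>1/2$.

Suppose that both exist and that $a^*_\rho$ permits $x$, with vector $w$ and multiplier $\lambda$. Then $|w_k-v_k|\le2\sigma+4\rho_k$ for all $k$. Since $x_i<1$, we get $v_i\le\lambda p_i+3\sigma+4\rho_i$, so $\lambda>\lambda_0$. Since $x_j>0$, we get $\lambda<\lambda_0$ in the same way. This is a contradiction.
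\end{proof}

To keep its proposals independent of $\rho$, the algorithm never samples $\rho$. It maintains weights for every $\rho$ and averages over them (Figure~\ref{fig:precision}). The minimum in step 2(a) is attained, because $A(x)$ depends only on which coordinates of $x$ equal $0$ and which equal $1$.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{RandomPrecisionLearn}$(\epsilon)$, given a chain structure that fits $v$:
\begin{enumerate}
\item For every $\rho$, \textbf{let} $W_\rho$ be the uniform distribution on $S_\rho$.
\item \textbf{For} each example $(p,B)$:
\begin{enumerate}
\item Propose a full bundle $\hat x$ that minimizes $A(x)=\bE_\rho\,W_\rho(\{a:a\text{ forbids }x\})$.
\item \textbf{If} a bundle $y$ supported by $v$ is supplied, then for every $\rho$ multiply $W_\rho(a)$ by
$$1+\mathbf 1[a\text{ forbids }\hat x]-\mathbf 1[a\text{ forbids }y],$$
and renormalize $W_\rho$.
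\end{enumerate}
\end{enumerate}
\end{boxedminipage}
\caption{The Random Precision Algorithm. We make no claim about its running time.}\label{fig:precision}
\end{figure}

\begin{lemma}\label{lem:mistakes}
On any sequence of examples, there are $O(\sqrt{cn/\epsilon})$ rounds in which $\hat x$ has regret more than $\epsilon$ and a bundle $y$ is supplied.
\end{lemma}
\begin{proof}
Let $\Phi=\bE_\rho\ln W_\rho(a^*_\rho)$. Initially $\Phi=-\bE_\rho\ln|S_\rho|$, and always $\Phi\le0$. Consider an update with normalizing constants $Z_\rho$. The true sketch permits $y$, so its factor is $2$ if it forbids $\hat x$ and $1$ otherwise. In particular $W_\rho(a^*_\rho)\le Z_\rho\le2$, and all expectations remain finite. By the choice of $\hat x$,
$$\bE_\rho Z_\rho=1+A(\hat x)-A(y)\le1,$$
so $\bE_\rho\ln Z_\rho\le0$ by Jensen's inequality. Thus $\Phi$ increases by at least $(\ln2)\Pr_\rho[a^*_\rho\text{ forbids }\hat x]$. It never decreases, and by Lemma~\ref{lem:detect} it gains at least $(\ln2)/2$ in each round being counted. Now apply Lemma~\ref{lem:entropy}.
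\end{proof}

\begin{lemma}\label{lem:batch}
An online learner that has regret more than $\epsilon$ in at most $T$ rounds of every sequence yields an $(\epsilon,\delta)$-learner with $m=\lceil2(T+\ln(1/\delta))/\delta\rceil$.
\end{lemma}
\begin{proof}
Let $e_t$ be the error of the rule in force just before example $t$, and let $I_t$ indicate regret more than $\epsilon$ on that example. Given the past, $\bE e^{-I_t}=1-(1-1/e)e_t\le e^{-e_t/2}$. So $\exp(\sum_{t\le m}(e_t/2-I_t))$ has expectation at most $1$. With probability at least $1-\delta$, it follows that $\sum_te_t\le2(T+\ln(1/\delta))\le\delta m$. Output the predictor that follows one of the $m$ rules uniformly at random.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, propose anything until the first rejection, and then apply Lemma~\ref{lem:chains}. From then on run RandomPrecisionLearn. After each rejection supply the greedy bundle of a compatible order, which $v$ supports by Lemma~\ref{lem:ranking}. There are $O(D)$ rejections by Lemma~\ref{lem:mistakes}, and Lemma~\ref{lem:batch} gives the sample bound when $D\le n$.

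When $D>n$ we use the following consequence of the scenario theorem of Campi and Garatti \cite{CG08}. Draw $m=O((n+\ln(1/\delta))/\delta)$ i.i.d.\ closed convex subsets of $[0,1]^n$, from a family whose finite intersections have nonempty interior. Then with probability at least $1-\delta$, the point $w$ of least norm in their intersection lies in a fresh set with probability at least $1-\delta$.

Propose empty bundles. Assign the whole cube to a trivial example. To any other example assign the set of $w$ with $(w_i-\sigma)/p_i\ge(w_j+\sigma)/p_j$ for all $i\succ j$. The interior condition holds because $v$ satisfies these inequalities strictly. If $w$ lies in the set of a nontrivial example, sorting by $w_i/p_i$ gives a compatible order, whose greedy bundle has regret at most $n\sigma$.
\end{proof}

\section{An Efficient Algorithm based on Sampling from a Log-Concave Density}\label{sec:efficient}
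In this section we prove the following. Running time counts operations on real numbers, including logarithms and exponentials.

\begin{theorem}\label{thm:efficient}
If $D\le n$, there is a randomized $(\epsilon,\delta)$-learner that uses $O(D\log^4(n/(\epsilon\delta))/\delta)$ examples and runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. It outputs a value vector $\hat v$ and predicts the greedy bundle for decreasing $\hat v_i/p_i$, with ties broken by index.
\end{theorem}

We choose new parameters
$$L=\ln(2M/\sigma),\qquad K=\big\lceil\sqrt{\epsilon n/L}\,\big\rceil,\qquad\eta=\epsilon/(48K).$$
Let $\hat x$ be the greedy bundle of a positive vector $\hat v$, and put $X=\{i:\hat x_i<1\}$ and $Y=\{j:\hat x_j>0\}$. Then $\hat v_i/p_i\le\hat v_j/p_j$ for all $i\in X$ and $j\in Y$. A rejection of $\hat x$ is \emph{wide} if at least $K$ goods of $X$ each beat at least $K$ goods of $Y$, and \emph{narrow} otherwise. We will use the fact that the sets of goods beaten by different goods are nested.

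We treat the two kinds of rejection separately. Wide rejections are rare for every vector that agrees with a small sample. Call $\hat v$ \emph{consistent} with a sample if $\hat v_i/p_i>\hat v_j/p_j$ whenever $i\succ j$ in one of its nontrivial examples. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:wide}
For a sample of size $m_1=\Theta((n/K)\ln(n/\delta)/\delta)$, with probability at least $1-\delta/4$, every consistent positive vector has probability at most $\delta/2$ of a wide rejection.
\end{lemma}

A narrow rejection, in turn, identifies one pair of goods that is misordered by a large factor.

\begin{lemma}\label{lem:narrow}
From a narrow rejection one can find in polynomial time $i^*\in X$ and $j^*\in Y$ with $\lo_{i^*}\ge e^{2\eta}\,\hi_{j^*}$.
\end{lemma}
\begin{proof}
Let $i^*$ be the good of $X$ that beats the most goods, and $j^*$ the good of $Y$ that is beaten by the most goods. Break ties in favor of the higher price. Put $\alpha=\lo_{i^*}$ and $\beta=\hi_{j^*}>0$. We claim that
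\begin{equation}\label{eq:extreme}
\alpha\ge\frac{v_i-3\sigma}{p_i}\quad(i\in X),\qquad
\beta\le\frac{v_j+3\sigma}{p_j}\quad(j\in Y).
\end{equation}
If $i$ beats fewer goods than $i^*$, then $\alpha>\lo_i$. Otherwise the two beat the same goods, so $i$ does not beat $i^*$. Then $\lo_i\le\hi_{i^*}=\alpha+2\sigma/p_{i^*}\le\alpha+2\sigma/p_i$. The claim about $\beta$ is symmetric.

Since $x^*$ and $\hat x$ have equal cost, there are transfers $f_{ij}\ge0$ on $X\times Y$ with $\sum_jf_{ij}=p_i(x^*_i-\hat x_i)_+$ and $\sum_if_{ij}=p_j(\hat x_j-x^*_j)_+$. Put $\Delta_{ij}=(v_i-3\sigma)/p_i-(v_j+3\sigma)/p_j$. Then
$$\sum_{i,j}f_{ij}\Delta_{ij}=v\cdot(x^*-\hat x)-3\sigma\|x^*-\hat x\|_1>\epsilon/4.$$
Let $f$ be the total transfer on pairs with $\Delta_{ij}>0$. By \eqref{eq:extreme}, $(\alpha-\beta)f>\epsilon/4$.

Let $X_0$ be the goods of $X$ that beat at least $K$ goods of $Y$, and $Y_0$ the goods of $Y$ beaten by some good of $X\setminus X_0$. Then $|X_0|<K$ because the rejection is narrow, and $|Y_0|<K$ by nestedness. A pair with $\Delta_{ij}>0$ has $i\succ j$, and hence $i\in X_0$ or $j\in Y_0$. For such a pair \eqref{eq:extreme} gives $\beta p_i\le v_i\le1$ and $\beta p_j\le v_j+3\sigma\le2$. The total transfer at a good is at most its price, so $\beta f\le3K$. Therefore $\alpha/\beta>1+\epsilon/(12K)\ge e^{2\eta}$.
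\end{proof}

After taking logarithms, such pairs become counterexamples in the following game. A nonincreasing sequence $u\in[0,L]^n$ is hidden. In each round a player announces $w\in\bR^n$ and may receive a \emph{counterexample}, which is a pair $(i,j)$ with
$$u_i-u_j\ge w_i-w_j+\eta.$$
In Appendix~\ref{app} we give a player for which the number of counterexamples is nearly linear in $L/\eta$.

\begin{lemma}\label{lem:game}
Let $H=\lceil\log_2n\rceil+1$. There is a randomized player that, with probability at least $1-\delta/4$, receives at most $T=O\big((HL/\eta)\ln(HL/\eta)\big)$ counterexamples. Its first $T+1$ rounds take time polynomial in $n$, $L/\eta$ and $1/\delta$.
\end{lemma}

\paragraph{Algorithm:} We begin by proposing empty bundles on $m_1$ examples. Take a nontrivial one, with prices $p^0$, and number the goods in a compatible order. Let $\bar v$ be given by Lemma~\ref{lem:ranking}. The sequence
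$$u_i=\ln(\bar v_i/p^0_i)-\ln(\sigma/M)$$
is nonincreasing and lies in $[0,L]$. It is the hidden sequence of the game. For prices $p$ put $c_{ij}(p)=\ln(p_ip^0_j/(p_jp^0_i))$. Since $\|\bar v-v\|_\infty\le\sigma$, in every example
\begin{equation}\label{eq:log}
i\succ j\quad\Longrightarrow\quad u_i-u_j\ge c_{ij}(p)+\ln(\lo_i/\hi_j)>c_{ij}(p).
\end{equation}
Form a directed graph with an arc $i\to j$ of weight $c_{ij}(p)$ for each pair $i\succ j$ revealed by the $m_1$ examples. By \eqref{eq:log} all cycles have negative weight. Let $d_{ij}$ be the maximum weight of a path from $i$ to $j$, with $d_{ii}=0$, and $d_{ij}=-\infty$ if there is no path. Then $u_i-u_j\ge d_{ij}$.

Given the player's announcement $w$, any pair with $d_{ij}\ge w_i-w_j+\eta$ is a counterexample. If there is no such pair, we \emph{repair} $w$. Add to every arc the same positive amount, small enough that no cycle becomes positive and the new maximum path weights satisfy $d'_{ij}\le w_i-w_j+\eta$. (A $1/n$ fraction of the least slack in these conditions suffices.) Put
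$$z_i=\max_j(w_j+d'_{ij}),\qquad\hat v_i=p_i^0e^{z_i}.$$
Then $w_i\le z_i\le w_i+\eta$, and $z_i-z_j>c_{ij}(p)$ on every arc. So $\hat v$ is consistent. The complete algorithm is in Figure~\ref{fig:efficient}.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{MonotoneLearn}$(\epsilon,\delta)$:\\
\textbf{Training Phase:}
\begin{enumerate}
\item Propose the empty bundle on $m_1$ examples. \textbf{If} all are trivial, output any vector. Otherwise build the graph and start the game.
\item \textbf{For} at most $T+1$ rounds, \textbf{let} $w$ be the player's announcement:
\begin{enumerate}
\item \textbf{If} some $d_{ij}\ge w_i-w_j+\eta$, give $(i,j)$ to the player and end the round.
\item Otherwise repair $w$ to get $\hat v$, and propose its greedy bundle on $m_2=\lceil(2/\delta)\ln(4(T+1)/\delta)\rceil$ fresh examples.
\item \textbf{If} a narrow rejection occurs, give the pair of Lemma~\ref{lem:narrow} to the player. Otherwise output $\hat v$ and stop.
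\end{enumerate}
\item \textbf{If} nothing has been output, output any vector.
\end{enumerate}
\textbf{Classification Phase:} Predict the greedy bundle of the output vector.
\end{boxedminipage}
\caption{The polynomial time algorithm.}\label{fig:efficient}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
The pair in step 2(c) is a counterexample. Indeed, $i^*\in X$ and $j^*\in Y$ give $z_{i^*}-z_{j^*}\le c_{i^*j^*}(p)$, so by \eqref{eq:log}
$$u_{i^*}-u_{j^*}\ge z_{i^*}-z_{j^*}+2\eta\ge w_{i^*}-w_{j^*}+\eta.$$
Each of the following four events has probability at most $\delta/4$: nontrivial examples have mass more than $\delta$ but step 1 sees none; the conclusion of Lemma~\ref{lem:wide} fails; the player receives more than $T$ counterexamples; a vector whose probability of a narrow rejection exceeds $\delta/2$ passes step 2(c). Outside these events the output has error at most $\delta$.

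Let $\ell=\ln(n/(\epsilon\delta))$. We have $L=O(\ell\ln M)$, and $D\le n$ implies $(\ln M)/\epsilon\le D$. Hence $n/K\le\sqrt{nL/\epsilon}=O(D\ell)$ and $L/\eta=O(\sqrt{nL/\epsilon}+L/\epsilon)=O(D\ell)$. It follows that $T=O(D\ell^3)$ and $m_1+(T+1)m_2=O(D\ell^4/\delta)$.
\end{proof}

\section{Learning from Purchases when the Order of the Goods is Known}
We now return to ordinary revealed preference, in which the learner sees only prices, budgets and optimal bundles. Suppose that the goods are graded by quality, so that the order of their values is known in advance.

\begin{theorem}\label{thm:order}
Value vectors with $1\ge v_1\ge\dots\ge v_n\ge0$ can be $(\epsilon,\delta)$-learned from $O((\sqrt{n/\epsilon}+\ln(1/\delta))/\delta)$ observed purchases, for arbitrary positive prices. For $n\ge n_0$ and $\epsilon\ge1/n$ this is optimal, even when prices lie in $[1,2]$.
\end{theorem}
\begin{proof}
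The proofs of Lemmas~\ref{lem:entropy}--\ref{lem:batch} use no bound on prices and remain valid with $\sigma=0$. The known order is a $1$-chain structure that fits $v$. In every round we supply the observed purchase as $y$, after spending any unused budget arbitrarily. This is a full optimal bundle, so $v$ supports it by linear programming duality. The upper bound follows.

For the lower bound, choose the parameters of Section~\ref{sec:lower} with $2$ in place of $M$, so that $G=\Omega(\sqrt{n/\epsilon})$. Multiply both the value and the price of block $h$ by $r^{-h}\in[1/2,1]$, and give example $g$ the budget $gK$. For every $\tau$, the values now decrease in the order: reference block, blocks $1,\dots,G$, leftover goods. Values per unit price are unchanged. So, if the agent spreads any purchase of reference goods evenly, the purchase in example $g$ depends only on $\tau_g$. In the proof of Lemma~\ref{lem:ladder}, the bound $K/5$ becomes $2K/5$, which is still less than $K/2$. The proof of Theorem~\ref{thm:lower} now applies.
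\end{proof}

\begin{remark}
Without the order, the linear lower bound of \cite{BDMUV14} persists for approximate learning at prices in $[1,2]$. Use the values of Section~\ref{sec:lower} with $K=50$ and $G=\lfloor n/50\rfloor-1$. In example $g\ge1$, price block $g$ and the reference block at $1$ and all other goods at $2$, and take budget $K$. The purchase reveals only $\tau_g$, and the same argument with $\lambda=1/2$ gives $\Omega(n/\delta)$. The saving is thus due to the ranking, and does not come from the tolerance or the bounded prices alone.
\end{remark}

\section{Discussion}
For fixed tolerance and price ratio, ranking feedback reduces the dependence on the number of goods from $n$ to $\sqrt n$, and no algorithm does better. Two questions remain.
\begin{enumerate}
\item Can $O(D)$ rejections be guaranteed in polynomial time? Our efficient algorithm loses logarithmic factors, and it needs independent examples to control wide rejections.
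\item Theorem~\ref{thm:order} assumes a total order. If goods are graded on several attributes, only a partial order of their values is known. A partition into $c$ chains gives the mistake bound $O(\sqrt{cn/\epsilon})$. What is the optimal bound for a given partial order?
\end{enumerate}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $N_k$ be the number of goods with $k_i=k$. Its mean is $\mu_k=n2^{-k-1}$. On these goods, the integers $a_i/\rho_i$ are nonincreasing along each list and range over at most $2^{k+2}/\rho_0$ values. By shifting the lists and concatenating them, we encode these integers as one monotone sequence of length $N_k$ over at most $\nu_k=c2^{k+2}/\rho_0$ values.

There are at most $\binom{N+Q}{N}$ monotone sequences of length $N$ over $Q$ values. For $1\le N\le Q$, the logarithm of this number is at most $N(1+\ln(1+Q/N))=O(N^{3/4}Q^{1/4})$. By symmetry, for all $N$ and $Q$ it is $O(\min\{N^{3/4}Q^{1/4},N^{1/4}Q^{3/4}\})$. This bound is increasing in $Q$ and concave in $N$. Jensen's inequality therefore gives
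$$\bE_\rho\ln|S_\rho|\le O(1)\sum_{k\ge0}\sqrt{\mu_k\nu_k}\;\min\Big\{\frac{\mu_k}{\nu_k},\frac{\nu_k}{\mu_k}\Big\}^{1/4}.$$
The product $\mu_k\nu_k=2cn/\rho_0$ does not depend on $k$, while $\nu_k/\mu_k$ is multiplied by $4$ at each step. The sum is bounded by two geometric series, and is $O(\sqrt{cn/\epsilon})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Let $q=\lceil2n/K\rceil$. For a tuple $R\in[n]^q$ and a positive vector $\hat v$, let $E(R,\hat v)$ be the set of nontrivial examples in which some $i,j\in R$ have $i\succ j$ and $\hat v_i/p_i\le\hat v_j/p_j$.

Fix $R$ and $2m$ examples. Membership is decided by at most $2mq^2$ halfspaces in the at most $q$ variables $\ln\hat v_i$, $i\in R$. As $R$ and $\hat v$ vary, the sets $E(R,\hat v)$ therefore cut out at most $\Pi=n^q(2mq^2+1)^q$ subsets of these examples.

The double sampling bound \cite{BEHW89} states that, for $m\ge8/\alpha$, a sample of size $m$ misses some set of the family of mass more than $\alpha$ with probability at most $2\Pi2^{-\alpha m/2}$. Take $\alpha=\delta/4$, and let $m=m_1$ be a large enough multiple of $q\ln(n/\delta)/\delta$. With probability at least $1-\delta/4$, every consistent $\hat v$ then has $\mathcal D(E(R,\hat v))\le\delta/4$ for every $R$.

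If $\hat v$ suffers a wide rejection, nestedness gives sets $X'\subseteq X$ and $Y'\subseteq Y$ of size $K$ such that every good of $X'$ beats every good of $Y'$. A uniformly random $R$ meets both sets with probability at least $1-2e^{-2}>1/2$, and then the example lies in $E(R,\hat v)$. Averaging over $R$, the probability of a wide rejection is at most $\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Take a balanced binary tree of subintervals of $[n]$ with singleton leaves. It has fewer than $2n$ nodes and at most $H$ levels. Initially only the root is \emph{active}. Active nodes without active children are called \emph{cells}, and they partition $[n]$. Put $\Lambda=\ln(96HL/\eta)$ and $k=\lceil48\Lambda\rceil$. At the end of a round with counterexample $(i,j)$, we charge the cell containing $j$. When a cell that is not a singleton has been charged $k$ times, its two children become active.

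Let $\theta$ have one coordinate $\theta_I\in[-L,L]$ for each node $I$. Let $w^t_i(\theta)$ be the sum of $\theta_I$ over the nodes that contain $i$ and are active in round $t$. The player maintains on this cube the density proportional to $\exp(-\sum_{s<t}f_s(\theta))$, where the convex functions $f_s$ are defined next. It finds a point $\theta_t$ such that every closed halfspace containing $\theta_t$ has mass at least $1/4$, and announces $w^t(\theta_t)$. On receiving $(i,j)$, it sets
$$g_t(\theta)=w^t_i(\theta)-w^t_j(\theta),\qquad
f_t(\theta)=\Big(1-\frac{g_t(\theta)-g_t(\theta_t)}{\eta}\Big)_+.$$

Suppose that $t$ counterexamples have been received, and let $Z$ be the average of $\exp(-\sum_{s\le t}f_s)$ over the cube. In each round, $f_s\ge1$ on a halfspace of mass at least $1/4$. Hence
$$Z\le\big(1-\tfrac14(1-1/e)\big)^t\le e^{-t/6}.$$

For a lower bound, define $\theta^*$ by $\theta^*_{[n]}=u_1$ and $\theta^*_I=u_{\min I}-u_{\min I'}$, where $I'$ is the parent of $I$. Then $w^s_i(\theta^*)$ is the value of $u$ at the left end of the cell containing $i$, which is at least $u_i$. So if round $s$ charges the cell $J$, the definition of a counterexample gives
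$$f_s(\theta^*)\le(u_{\min J}-u_{\max J})/\eta.$$
These differences vanish on singletons and sum to at most $L$ over each level of the tree. Every other node is charged at most $k$ times. Thus $\sum_sf_s(\theta^*)\le kHL/\eta$.

At most $1+2t/k$ nodes are active. Consider the points of the cube that are within $\eta/(48H)$ of $\theta^*$ on each active node. They form a fraction at least $e^{-\Lambda(1+2t/k)}$ of the cube. Each $g_s$ has at most $2H$ nonzero coefficients, all equal to $\pm1$, so $f_s\le f_s(\theta^*)+1/24$ at these points. Comparing the two bounds on $Z$,
$$\frac t6\le\Lambda\Big(1+\frac{2t}k\Big)+\frac{kHL}\eta+\frac t{24}\le\Lambda+\frac{kHL}\eta+\frac t{12}.$$
So $t\le T:=\lceil12(\Lambda+kHL/\eta)\rceil$.

It remains to find $\theta_t$. After rescaling the cube to unit side, the logarithm of the density is concave, is easy to evaluate, and has Lipschitz constant polynomial in $n$ and $L/\eta$. Such a density can be sampled in polynomial time to within any inverse polynomial total variation distance \cite{AK91,LV07}. Let $\theta_t$ be the mean of $N$ independent samples. For exact samples, in coordinates that make the density isotropic, its expected squared distance from the centroid is at most $2n/N$. For an isotropic log-concave density, a halfspace within distance $d$ of the centroid has mass at least $1/e-d$ \cite{LV07}. So distance $1/10$ suffices. By Markov's inequality and a union bound, taking $N=O(nT/\delta)$ and a small enough sampling error makes all of the first $T+1$ rounds succeed with probability at least $1-\delta/4$.
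\end{proof}

\end{document}
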